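# Reproducible Online Computation of Quantile Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ε-approximate quantile summary has the same guarantee for every arrival order of its input, but its answers depend on that order. We ask how much space it takes to make the answers agree as well. We consider one-pass comparison-based algorithms with an ideal random hash function, and require that any two fixed orders of the same $N\ge\epsilon^{-2}$ keys give identical answers with probability at least $1-\gamma$.

For sufficiently small ε and γ, and a sufficiently small fixed failure probability, the optimal number of stored keys is $\Theta(\min\{\epsilon^{-2},(\gamma\epsilon^2)^{-2/3}\})$ for a full summary and $\Theta(\min\{\epsilon^{-2},1/(\gamma\epsilon)\})$ for the median. In particular, a full summary that is reproducible with a fixed high probability needs $\Theta(\epsilon^{-4/3})$ keys. If the answers must always agree, plain random sampling is optimal, including its dependence on the failure probability.

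## 1. INTRODUCTION

Greenwald and Khanna [8] list four properties that a database needs from a quantile summary. The second is *data independence*, which includes the demand that the guarantees not depend on arrival order. Their algorithm has this property. Its answers, however, vary from one order to the next, as the fifty random trials in their experiments show. We study the stronger demand that the answers themselves stay the same.

### 1.1 Reproducible Quantiles for Database Applications

A relation has no intrinsic order. The order of a scan depends on indexes, physical layout and scheduling. Two replicas that summarize the same relation may therefore choose different partition boundaries or query plans. We would like them to agree without communicating, beyond sharing a seed in advance.

The input is a set of $N$ distinct keys, presented in some order. The *seed* consists of a random string and a hash function that gives each key an independent uniform *label* in $[0,1]$. An algorithm may compute freely with the string and the labels. It may only compare keys, it cannot recover a key it has discarded, and its answers must be stored keys. Its *space* $s$ is the largest number of keys it holds at once.

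The queries are either the $q$ quantiles $\phi=j/(q+1)$, $1\le j\le q$, where $q\le1/\epsilon$, or all $\phi\in(0,1]$. We call the latter a *full summary*. An algorithm is

- *$(\epsilon,\delta)$-accurate* if, for every set and order, with probability at least $1-\delta$ every query $\phi$ returns a key of rank within $\epsilon N$ of $\lceil\phi N\rceil$;
- *$\gamma$-reproducible* if, for every set and every two orders, two runs with the same seed return identical lists of answers with probability at least $1-\gamma$.

The set and the orders are fixed before the seed is drawn. We call a 0-reproducible algorithm *order-independent*.

Some handle on the identity of a key, such as its label, is needed. Without one, an order-independent comparison-based algorithm returns an exact order statistic, which for the middle ranks takes linear space [18].

### 1.2 Previous Work

The summary of [8] stores $O(\frac1\epsilon\log\epsilon N)$ keys. It was simplified in [9], and Cormode and Veselý [4] proved it optimal among deterministic comparison-based algorithms. At constant failure probability, the randomized sketch of Karnin, Lang and Liberty [14] stores $O(1/\epsilon)$ keys for one quantile and $O(\frac1\epsilon\log\log\frac1\epsilon)$ for all of them. Gupta, Singhal and Wu [10] obtain $O(1/\epsilon)$ words deterministically for integer keys. None of these guarantees agreement between orders.

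Two familiar methods are order-independent. Min-hash sampling [2] uses $O(\epsilon^{-2}\log\frac1\delta)$ keys. Linear sketches over a dyadic decomposition [16] use $\frac1\epsilon\,\mathrm{polylog}(U/\epsilon)$ counters for a universe of size $U$, but are not comparison-based. Lower bounds for sampling [3] do not apply to an algorithm that reads every key.

Related demands include history independence [19], which concerns the memory representation, and pseudo-deterministic streaming [7], which concerns fresh coins on the same stream. Closest to ours is replicability [13], where two runs share a seed but receive independent samples. Hopkins et al. [12] connect replicable estimation in high dimensions to tilings of small surface area, such as those of Kindler et al. [15]. We use the rounding scheme of [15], and the last step of our lower bound adapts the correlation test of fingerprinting arguments [1, 6]. We know of no earlier bound on the space needed for agreement between arrival orders.

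### 1.3 Our Results

Let $\epsilon$, $\gamma\ge0$ and a fixed $\delta>0$ be below a small absolute constant, and let $N\ge\epsilon^{-2}$. Theorems 1 and 3 show that the optimal space for $q$ quantiles is
$$\Theta\!\left(\min\left\{\frac1{\epsilon^2},\ \frac{\sqrt q}{\gamma\epsilon},\ \frac1{(\gamma\epsilon^2)^{2/3}}\right\}\right).\tag{1}$$
For a full summary the middle term is omitted. Two cases are worth displaying.

| Requirement | Median | Full summary |
|---|---|---|
| small fixed $\gamma>0$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-4/3})$ |
| $\gamma\le\epsilon$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

For order-independent algorithms we also determine the dependence on $\delta$. For $\epsilon\le1/800$ and $\delta\le1/25$, the optimal space is $\Theta(\min\{N,\epsilon^{-2}\log\frac1\delta\})$ (Theorem 2). Without order independence, $O(\frac1\epsilon\log\log\frac1\delta)$ keys suffice for the median [14].

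Finally, reproducibility can be added to the worst-case guarantee of [8] at an additive cost. For small $\gamma$ that is at least a large constant times ε, and $N\ge\epsilon^{-2}$, a full summary that is never inaccurate needs $\Theta((\gamma\epsilon^2)^{-2/3}+\frac1\epsilon\log\epsilon N)$ keys (Corollaries 1 and 2).

The exponent $4/3$ arises as follows. A hashed sample of $P$ keys is the same in every order. Its distribution function drifts from the true one like a random walk, moving by ε about $k=1/(\epsilon^2P)$ times. An ordinary sketch of size $P$ measures this drift to within $1/P$, so we need only round $k$ corrections to precision ε. Rounded jointly, they differ between two runs with probability about $\sqrt k/(\epsilon P)=\epsilon^{-2}P^{-3/2}$.

Our lower bounds allow unlimited memory for anything other than keys, and use only orders made of at most two sorted runs. Our algorithms keep $O(s)$ additional numbers and do not need to know $N$. Their final rounding step may take exponential time. We have not optimized constants.

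## 2. THE NEW ALGORITHM

Write $\mathrm{rk}(v)$ for the rank of $v$, and $c$ for a positive absolute constant.

### 2.1 The Summary Data Structure

The summary has a size parameter $P$ and two independent parts.

**Pivots.** Split each label into $P$ independent uniform numbers. For each of the $P$ coordinates, keep the key whose number is smallest. This gives $P$ independent uniform keys that do not depend on the arrival order. Sort them as $v_1\le\dots\le v_P$. We may write $\mathrm{rk}(v_j)=\lceil NU_j\rceil$, where $U_1<\dots<U_P$ are the order statistics of $P$ uniform variables. Put $U_0=0$ and $U_{P+1}=1$.

The pivots alone form an order-independent summary that answers $\phi$ with $v_{\lceil\phi P\rceil}$. The Dvoretzky–Kiefer–Wolfowitz inequality [17], together with the option of storing every key, gives the following.

PROPOSITION 1. *There is an order-independent $(\epsilon,\delta)$-accurate full summary with space $O(\min\{N,\epsilon^{-2}\log\frac2\delta\})$.*

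**Rank sketch.** The second part is the following sketch, run with coins independent of the labels.

PROPOSITION 2 ([14], Theorem 3 and Corollary 1). *A randomized comparison-based sketch with $O(P)$ keys provides a nondecreasing estimate $\widehat{\mathrm{rk}}$ such that, for every order, fixed key $v$ and $x>0$,*
$$\Pr\big[\,|\widehat{\mathrm{rk}}(v)-\mathrm{rk}(v)|>xN/P\,\big]\le4e^{-cx^2}.$$

For the rest of this section, assume $10/\epsilon\le P\le\min\{N,\epsilon^{-2}\}$.

### 2.2 Operations

INSERT($v$) offers $v$ to the pivots and to the rank sketch. The other operations are used only at query time.

**ROUND($y,t$).** The arguments are a vector $y\in\mathbb R^n$ and positive tolerances $t_1,\dots,t_n$. Let $f$ be the probability density
$$f(x)=\prod_j t_j^{-1}\cos^2\!\big(\pi x_j/2t_j\big)\quad\text{on }\prod_j[-t_j,t_j].$$
An independent part of the seed specifies a unit-rate Poisson process of triples (location, height, time) in $\mathbb R^n\times[0,\infty)^2$. Return the location $x$ of the earliest triple whose height is less than $f(x-y)$.

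**FEW.** This operation answers $\phi_1,\dots,\phi_q$. Let $y_i$ be the number of pivots with $\widehat{\mathrm{rk}}(v_j)\le\phi_iN$. Round $y$ to $\tilde y$ with all tolerances equal to $t=\epsilon P/10$. Answer $\phi_i$ with the pivot of index $\lceil\tilde y_i\rceil$, clipped to $[1,P]$.

**FULL.** This operation produces a full summary, and assumes that $P+1$ is a power of two. Let $\ell$ be the largest power of two not exceeding $(\epsilon P)^2$, so that $\ell\le P$. For $1\le j\le P$, let $\lambda=\lambda(j)$ be the largest power of two that divides both $j$ and $\ell$. Give $j$ the *level* $i=\log_2(\ell/\lambda)$ and the tolerance
$$\tau_i=\frac{\epsilon}{100(i+1)^2}.$$

For a vector $u$ with $u_0=0$ and $u_{P+1}=1$, define
$$y_j(u)=\begin{cases}u_j&\text{at level }0,\\ \mathrm{sh}_i\big(u_j-\tfrac12(u_{j-\lambda}+u_{j+\lambda})\big)&\text{at level }i\ge1.\end{cases}$$
Here $\mathrm{sh}_i(x)=\mathrm{sign}(x)\max\{|x|-\tau_i,0\}$ is soft thresholding, as in wavelet shrinkage [5]. It makes most fine coordinates exactly zero in every run.

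The operation has three steps.

1. Put $\hat u_j=\widehat{\mathrm{rk}}(v_j)/N$ for $1\le j\le P$, and round $y(\hat u)$ to $\tilde y$ with these tolerances.
2. Put $\tilde u_0=0$, $\tilde u_{P+1}=1$, and $\tilde u_j=\tilde y_j$ at level 0. For the other levels, in increasing order, put $\tilde u_j=\tilde y_j+\frac12(\tilde u_{j-\lambda}+\tilde u_{j+\lambda})$.
3. Answer $\phi$ with the first pivot $v_j$ that minimizes $|\tilde u_j-\phi|$.

In both FEW and FULL, the answers are determined by the pivots and $\tilde y$.

### 2.3 Analysis

The first lemma is the rounding argument of [15], using correlated sampling [11].

LEMMA 1. *ROUND moves coordinate $j$ by at most $t_j$. With the same seed, its outputs on $y$ and $y'$ differ with probability at most $\pi\big(\sum_j(y_j-y_j')^2/t_j^2\big)^{1/2}$.*

PROOF. The first claim follows from the support of $f$. Let $\psi=\sqrt f$. Its partial derivatives are orthogonal in $L^2$, and $\|\partial_j\psi\|_2=\pi/2t_j$. Integrating along the segment from $y$ to $y'$ gives
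$$\|\psi(\cdot-y)-\psi(\cdot-y')\|_2\le\tfrac\pi2\Big(\sum_j(y_j-y'_j)^2/t_j^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the left side bounds the total variation distance $V$ between the two translates of $f$. The earliest triple under either graph lies under both with probability $(1-V)/(1+V)\ge1-2V$, and then the outputs agree. □

LEMMA 2. *FEW is $O(\sqrt q/(\epsilon P))$-reproducible, and is inaccurate with probability $O(q/(\epsilon P)^2)$.*

PROOF. Let $y_i^*$ count the pivots of true rank at most $\phi_iN$. This does not depend on the order.

The keys on which the conditions $\widehat{\mathrm{rk}}\le\phi_iN$ and $\mathrm{rk}\le\phi_iN$ disagree form an interval of some $D_i$ ranks. Proposition 2, applied to one key on each side of $\phi_iN$, gives $\Pr[D_i>u]\le8e^{-c(uP/N)^2}$ for integers $u$. Given $D_i$, the variable $|y_i-y_i^*|$ is binomial with parameters $P$ and $D_i/N$. Hence $E(y_i-y_i^*)^2=O(1)$.

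By Lemma 1 and Jensen's inequality, each run obtains $\mathrm{ROUND}(y^*,t)$ except with probability $O(\sqrt q/t)$. This proves reproducibility.

Except with probability $O(q/t^2)$, we have $|y_i-y_i^*|\le t$ for all $i$. The returned index is then within $2t+1$ of $y_i^*$. It is inaccurate only if the $\lfloor\epsilon N\rfloor$ ranks on one side of $\phi_iN$ exist and contain at most $2t+2$ pivots. Their expected number of pivots is at least $5t$, so this has probability $e^{-\Omega(t)}=O(1/t^2)$ for each $i$. □

LEMMA 3. *FULL is $O(\epsilon^{-2}P^{-3/2})$-reproducible, and is inaccurate with probability $O(Pe^{-c\epsilon P})$.*

PROOF. Let $e_j=\hat u_j-U_j$. The pivots are independent of the sketch and $P\le N$, so Proposition 2 gives $\Pr[|e_j|>x/P]=O(e^{-cx^2})$.

*Accuracy.* Thresholding and rounding change a coordinate of level $i$ by at most $2\tau_i$. Induction on the level gives
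$$|\tilde u_j-\hat u_j|\le2\sum_i\tau_i\le\epsilon/25 .$$
Except with probability $O(Pe^{-c\epsilon P})$, all errors $|e_j|$ and all spacings $U_{j+1}-U_j$ are at most $\epsilon/10$. The pivot chosen for $\phi$ then satisfies
$$|U_j-\phi|\le\tfrac\epsilon{10}+2\big(\tfrac\epsilon{25}+\tfrac\epsilon{10}\big)<\tfrac\epsilon2 ,$$
which suffices because $\epsilon N\ge10$.

*Reproducibility.* We compare $y(\hat u)$ with $y(U)$, which does not depend on the order. At level 0, the mean squared difference of a coordinate is $O(P^{-2})$.

Now let $j$ have level $i\ge1$, and put
$$w=U_j-\tfrac12(U_{j-\lambda}+U_{j+\lambda}),\qquad e=|e_j|+\tfrac12(|e_{j-\lambda}|+|e_{j+\lambda}|).$$
The difference $|y_j(\hat u)-y_j(U)|$ is at most $e$. It is zero unless $|w|>\tau_i/2$ or $e>\tau_i/2$.

Both $U_j-U_{j-\lambda}$ and $U_{j+\lambda}-U_j$ are distributed as $U_\lambda$. Binomial tail bounds therefore give
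$$\Pr[|w|>\tau_i/2]=O\big(\exp(-c\min\{\tau_i^2P^2/\lambda,\ \tau_iP\})\big).$$
Since $1\le\lambda\le2^{-i}(\epsilon P)^2$, the minimum is $\Omega(2^{i/2}/(i+1)^4)$, and the probability is $O(16^{-i})$. The same bound holds for $\Pr[e>\tau_i/2]$. As $Ee^4=O(P^{-4})$, Cauchy–Schwarz gives
$$E\big(y_j(\hat u)-y_j(U)\big)^2=O(4^{-i}P^{-2}).$$

Level $i$ has at most $2^i(P+1)/\ell$ coordinates. The sum in Lemma 1 thus has expectation
$$O\Big(\frac P\ell\cdot\frac1{(\epsilon P)^2}\sum_i2^{-i}(i+1)^4\Big)=O(\epsilon^{-4}P^{-3}).$$
Apply Lemma 1 and Jensen's inequality to each of the two runs. □

THEOREM 1. *Fix $\delta>0$, and let $0\le\gamma\le1$ and $N\ge\epsilon^{-2}$. There is a $\gamma$-reproducible, $(\epsilon,\delta)$-accurate algorithm for $q$ quantiles whose space is at most a constant times the minimum in (1). A full summary achieves this bound with the middle term omitted.*

PROOF. Take $P$ to be a large constant, depending on δ, times the second or third term of (1). If $P>\epsilon^{-2}$, use Proposition 1. Otherwise use Lemma 2 or Lemma 3, respectively. In the latter case $\epsilon P\ge P^{1/4}$, so the failure probability is below δ when the constant is large. □

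COROLLARY 1. *For a sufficiently large constant $C$, let $C\epsilon\le\gamma\le1$ and $N\ge\epsilon^{-2}$. There is a $\gamma$-reproducible, $(\epsilon,0)$-accurate full summary with space $O((\gamma\epsilon^2)^{-2/3}+\frac1\epsilon\log\epsilon N)$.*

PROOF. Run FULL with precision $\epsilon/2$ and reproducibility $\gamma/2$. With a large enough constant in $P$, its failure probability is at most $1/P\le\gamma/4$.

Also run the algorithm of [8] with precision $\epsilon/4$. It confines the rank of any key to an interval of length at most $\epsilon N/2$. Return the answers of FULL if these intervals certify all of them to precision ε, and otherwise return the answers of [8]. The result is always accurate, and the fallback is used only when FULL fails. □

## 3. LOWER BOUNDS

### 3.1 Hard Input

The construction has positive integer parameters $k\le q$, $d$ and an even $m$. Put $a=\lfloor N/(40kd)\rfloor$, and assume
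$$m\le a,\qquad\epsilon N\le md .$$

Take every $\lfloor(q+1)/(k+1)\rfloor$-th query until $k$ are chosen. Their target ranks $r_1,\dots,r_k$ are at least $N/(4k)-1$ from each other and from both ends.

A *block* is a group of $d$ items that are consecutive in value. Around each $r_i$ we build a *window*. In increasing order, it contains:

1. a left *fringe* of $a$ blocks;
2. some of its $m$ *free* blocks;
3. a *wall* of items numbered $-2md,\dots,2md$;
4. its remaining free blocks;
5. a right fringe of $a$ blocks.

A vector $z\in\{0,1\}^{k\times m}$ says which free blocks lie to the left of their wall, with 1 meaning left. Free blocks on the same side are ordered by index. Let $|z_i|$ count the left blocks of window $i$. Add filler items outside the windows so that wall item $o$ of window $i$ has rank
$$r_i+o+d(|z_i|-m/2).\tag{2}$$
A window extends at most $3.5ad$ ranks from $r_i$, so the windows fit and are disjoint. Every accurate answer for $r_i$ is a wall item.

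We let each item keep its identity and label as $z$ varies, and from now on "seed" means the random string and these labels. For each $z$ the labels are independent and uniform, and the algorithm sees only labels and comparisons. Both guarantees therefore apply whenever $z$ and the arrival orders are independent of the seed. Let $F(z)$ be the list of items returned when the input arrives sorted.

**Probes.** A *probe* selects at most one free block in each window and draws independent uniform positions $x_i\in\{1,\dots,a\}$. It defines an arrival order made of two increasing runs.

The first run takes $a$ blocks from each window. If window $i$ has a selected block, these are $x_i-1$ blocks of the left fringe, the selected block, and $a-x_i$ blocks of the right fringe. Otherwise they are the whole left fringe. The second run contains everything else.

Let $G(z)$ be the output on this order. A selected block is *kept* if one of its items is stored at the end of the first run.

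LEMMA 4. *(a) Whether a block is kept does not depend on $z$. Moving selected blocks that are not kept leaves $G(z)$ unchanged.*

*(b) There are numbers $\kappa_i$ with $\sum_i\kappa_i\le s/a$ such that, for every selection, the selected block of window $i$ is kept with probability $\kappa_i$.*

PROOF. The relative order of the items in the first run does not depend on $z$. Moving discarded blocks changes neither the second run nor its order relative to the stored keys. This proves (a).

For every selection and all positions, the first run is an increasing sequence of $kad$ items with independent uniform labels. The set of its $ka$ block positions that retain an item therefore has a fixed distribution, and has size at most $s$. Averaging over $x_i$ proves (b). □

### 3.2 Exact Agreement

An order-independent algorithm that discards a free item in one probe must ignore that item's side in every order. This turns it into a sampling algorithm.

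THEOREM 2. *Let $\epsilon\le1/800$ and $0\le\delta\le1/25$. Every order-independent $(\epsilon,\delta)$-accurate algorithm, even for the median alone, has space $\Omega(\min\{N,\epsilon^{-2}\log\frac1\delta\})$. This matches Proposition 1.*

PROOF. First suppose $N\ge\epsilon^{-2}$. Take $k=d=1$, and let $m$ be the largest even number not exceeding $a$. Then $m\ge N/50$.

For each free item, draw a probe that selects it. Let $J$ be the set of items kept in their own probes. By Lemma 4(b), $E|J|\le ms/a\le s$. There are finitely many inputs and probes, so almost surely $F=G$ for all of them. By Lemma 4(a), $F(z)$ then depends only on the coordinates in $J$.

Put $\eta=200\epsilon$, and draw the bits of $z$ independently with mean $\frac12+\eta$ or with mean $\frac12-\eta$. By Hoeffding's inequality, except with probability $e^{-\eta^2m/2}$, the number $|z_1|-m/2$ has the corresponding sign and exceeds $\epsilon N$ in absolute value. By (2), the sign of an accurate answer's wall number then identifies the mean. This gives a test whose two error probabilities sum to at most $2\delta+2e^{-\eta^2m/2}$.

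Given the seed and the probes, the test reads only $|J|$ bits. The Hellinger affinity of their two distributions is $(1-4\eta^2)^{|J|/2}$, and the sum of the errors is at least half its square. Jensen's inequality gives
$$2\delta+2e^{-\eta^2m/2}\ \ge\ \tfrac12(1-4\eta^2)^{s}\ \ge\ \tfrac12e^{-8\eta^2s}.$$
Since $\eta^2m\ge800$, either $s>m/32$ or $\delta\ge\frac15e^{-8\eta^2s}$. This is the claim.

If $N<\epsilon^{-2}$, apply the same argument with the weaker precision $N^{-1/2}$ to obtain $s=\Omega(N)$. For bounded $N$ there is nothing to prove. □

### 3.3 Agreement with High Probability

We now move the means of the bits in all windows at once, in small steps. Reproducibility will show that each step barely changes the distribution of the output. Accuracy will show that the whole sequence changes it substantially.

Put $\beta=10^{-8}$. In addition to the assumptions of Section 3.1, suppose that
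$$k\le m,\qquad m\ge10^{10},\qquad d\sqrt m\ge\epsilon N,\qquad s\le\beta ak,\qquad\delta\le10^{-9}.\tag{3}$$
Let $\rho=\beta/m$ and $L=2/\sqrt m$. Choose integers $T$ and $M$ so that $\sigma=T\rho$ and $R=M\rho$ satisfy
$$50L/\sqrt k\le\sigma\le100L/\sqrt k,\qquad5000L\le R\le10^4L .$$
These exist by (3), and $R\le1/5$.

**The walk.** Independently for each window, draw a uniform $\theta_i\in\mathbb Z_{2M}$ and a uniform sign $\xi_i$. For $0\le t\le T$, set
$$p_i^t=\tfrac12+\rho\,\|\theta_i+t\xi_i\|,$$
where $\|\cdot\|$ is the cyclic distance to 0. Each coordinate moves along a grid in $[\frac12,\frac12+R]$ and reflects at its ends. At each step it crosses a uniform grid edge in an independent uniform direction. The pair $(p^0,p^T)$ has the same distribution as $(p^T,p^0)$.

Given the seed and the walk, let $\mathcal F_t$ be the distribution of $F(z)$ when the bits of $z$ are independent, with mean $p_i^t$ in window $i$. Write TV for total variation distance.

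LEMMA 5. $E\,\mathrm{TV}(\mathcal F_t,\mathcal F_{t+1})\le2\gamma+5\rho\sqrt{\beta km}$.

PROOF. Let $p_i$ be the smaller of $p_i^t$ and $p_i^{t+1}$. Let μ be the product distribution whose bits in window $i$ have mean $p_i/(1-\rho)\in[\frac14,\frac34]$.

Put each free block in a set $B$ independently with probability ρ, and draw the bits outside $B$ from μ. Setting a window's bits in $B$ to 0 gives mean $p_i$, and setting them to 1 gives mean $p_i+\rho$. Call the values corresponding to times $t$ and $t+1$ *old* and *new*. This defines $z^{\rm old}$ and $z^{\rm new}$.

Draw a probe that selects the block of $B$ in each window containing exactly one. Let $K\subseteq B$ consist of the blocks that are kept or are not selected. Define $z^{\rm mid}$ by using new values on $K$ and old values on $B\setminus K$.

*From $z^{\rm mid}$ to $z^{\rm new}$.* By Lemma 4(a), $G(z^{\rm mid})=G(z^{\rm new})$. Clearly $z^{\rm new}$ and the probe are jointly independent of the seed.

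The same holds for $z^{\rm mid}$, although $K$ depends on the seed. To see this, condition on the seed, $B$, the probe and the undirected edges crossed at this step. In each window, the blocks of $B$ receive a common bit, either the old one or the new one. The direction of crossing is still uniform, so that bit is uniform in either case, independently across windows.

Reproducibility therefore applies to both inputs, and
$$\Pr[F(z^{\rm mid})\ne F(z^{\rm new})]\le2\gamma.\tag{4}$$

*From $z^{\rm old}$ to $z^{\rm mid}$.* Fix the seed and the walk. We use the second-moment method to compare the two distributions, averaged over $B$ and the probe.

Forcing the bits in $B$ to values $w_b$ produces the density
$$\prod_{b\in B}\frac{\mathbf 1[z_b=w_b]}{\mu(z_b=w_b)}$$
with respect to μ. The inner product in $L^2(\mu)$ of two such densities, for sets $B$ and $B'$, depends only on the values forced on $B\cap B'$. It lies between 0 and $4^{|B\cap B'|}$.

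Let $D$ be the density of $z^{\rm old}$ minus that of $z^{\rm mid}$, given $B$ and the probe. Let $(D',B')$ be an independent copy of $(D,B)$. If $B'$ misses $K$, then $\langle D,D'\rangle=0$. Consequently
$$\|ED\|_2^2=E\langle D,D'\rangle\le2E\big[|B'\cap K|\,4^{|B\cap B'|}\big]\le8\rho\,E\big[|K|(1+3\rho)^{|B|}\big].$$

Now average over the seed as well, and put $W=(1+3\rho)^{|B|}$. Since $1+3\rho\le2$ and $(1+3\rho^2)^{km}\le2$, distinct blocks $b,b'$ satisfy
$$E[\mathbf 1_{b\in B}W]\le4\rho,\qquad E[\mathbf 1_{b,b'\in B}W]\le8\rho^2 .$$
A block of $K$ either shares its window with another block of $B$ or is kept. By Lemma 4(b) and (3),
$$E[|K|W]\le8km^2\rho^2+4m\rho\,s/a\le12\beta km\rho .$$
The expected total variation distance between $z^{\rm old}$ and $z^{\rm mid}$ is thus at most $\frac12\sqrt{96\beta km\rho^2}\le5\rho\sqrt{\beta km}$. Applying $F$ cannot increase it. Adding (4) proves the lemma. □

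LEMMA 6. $E\,\mathrm{TV}(\mathcal F_0,\mathcal F_T)\ge1/2$.

PROOF. We turn an output into an estimate $\hat p$. If the answer for $r_i$ is item $o$ of the $i$-th wall, let $\hat p_i$ be $\frac12-o/(md)$, clipped to $[\frac12,\frac12+R]$. Otherwise let $\hat p_i=\frac12$.

By (2) and (3), an accurate answer estimates $|z_i|/m$ to within $1/\sqrt m$ before clipping. For any fixed vector of means $p$ in our range, it follows that
$$E(\hat p_i-p_i)^2\le\frac2m+\frac1{2m}+\delta R^2\le L^2.\tag{5}$$

Consider the test that asks whether $\hat p$ is closer to $p^0$ or to $p^T$ in Euclidean distance. Draw the output from $\mathcal F_0$, and put $\Delta=p^T-p^0$. The test errs, counting ties as errors, only if
$$\langle\hat p-p^0,\Delta\rangle\ge\|\Delta\|_2^2/2 .$$

Call $i$ *interior* if $\theta_i$ has cyclic distance at least $T$ from both 0 and $M$. A coordinate fails to be interior with probability at most $2\sigma/R$. Given θ, the interior coordinates of Δ are independent uniform values $\pm\sigma$, independent of $\hat p$. The others have absolute value at most σ. So (5) gives
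$$E|\langle\hat p-p^0,\Delta\rangle|\le\sigma L\sqrt k+2\sigma^2Lk/R .$$

Except with probability $4\sigma/R$, at least half the coordinates are interior, and then $\|\Delta\|_2^2\ge\sigma^2k/2$. By Markov's inequality, the test errs with probability at most
$$\frac{4\sigma}R+\frac{4L}{\sigma\sqrt k}+\frac{8L}R<\frac14 .$$
By symmetry, the same holds under $\mathcal F_T$. □

THEOREM 3. *There is a constant $c_0>0$ with the following property. If $\epsilon,\gamma,\delta\le c_0$ and $N\ge\epsilon^{-2}$, then every $\gamma$-reproducible, $(\epsilon,\delta)$-accurate algorithm for $q$ quantiles has space at least a constant times the minimum in (1). For a full summary, the middle term may be omitted.*

PROOF. Under (3), Lemmas 5 and 6 and the triangle inequality give
$$\tfrac12\le2\gamma T+5\sigma\sqrt{\beta km}\le2\gamma T+\tfrac1{10}.$$
Since $T=\sigma/\rho=O(\sqrt{m/k})$, we obtain $\gamma=\Omega(\sqrt{k/m})$.

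It remains to choose the parameters. Let $c_1$ be a small constant. If $s>c_1\epsilon^{-2}$ we are done. Suppose $1/\epsilon\le s\le c_1\epsilon^{-2}$, and set
$$d=\Big\lfloor\frac{\beta N}{80s}\Big\rfloor,\qquad m=2\Big\lceil\frac{(\epsilon N/d)^2}2\Big\rceil,\qquad k=\Big\lfloor\min\Big\{q,\ m,\ \frac{c_1}{\epsilon^2s}\Big\}\Big\rfloor .$$
Then $d,k\ge1$, $m=\Theta((\epsilon s)^2)$ and $m\ge10^{10}$. Also $kmd=O(c_1N)$, so $m\le a$ when $c_1$ is small. Finally, $ak\ge N/(80d)\ge s/\beta$. All our assumptions hold, and hence
$$\gamma=\Omega\Big(\min\Big\{1,\ \frac{\sqrt q}{\epsilon s},\ \frac1{\epsilon^2s^{3/2}}\Big\}\Big).\tag{6}$$

For small $c_0$, the first term cannot be the minimum, and solving for $s$ gives the claim. An algorithm with $s<1/\epsilon$ would satisfy (6) with $\lceil1/\epsilon\rceil$ in place of $s$, which contradicts $\gamma\le c_0$.

For a full summary, take $q=\lfloor1/\epsilon\rfloor$. The middle term of (1) is then at least a constant times the last. □

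COROLLARY 2. *For $\gamma\le c_0$, the space in Corollary 1 is optimal up to a constant factor.*

PROOF. Theorem 3 gives the first term. For the second, fix the random string and the sequence of labels so that the algorithm is accurate on all $N!$ order types. This gives a deterministic comparison-based summary, which needs $\Omega(\frac1\epsilon\log\epsilon N)$ keys by [4]. □

## 4. CONCLUDING REMARKS

In the comparison model with hashing, exact order independence costs as much as sampling. Allowing a small fixed chance of disagreement restores space $\Theta(1/\epsilon)$ for the median, but only $\Theta(\epsilon^{-4/3})$ for a full summary.

Two questions remain. The first concerns time. Rounding each coordinate separately to a randomly shifted grid is fast, but replaces the Euclidean norm in Lemma 1 by the $\ell_1$ norm. The calculation of Lemma 3 then gives space $O(\gamma^{-1/2}\epsilon^{-3/2})$. We do not know whether the exponent $4/3$ can be reached in polynomial time.

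The second concerns orders chosen with knowledge of the seed. One could require that, with probability $1-\gamma$, all orders agree simultaneously. Our lower bounds apply to this requirement, but for $\gamma\gg\epsilon$ we do not know the optimal space.

## 5. REFERENCES

[1] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[2] A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[3] R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 53, 1995.

[4] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. *PODS*, 2020.

[5] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

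[7] S. Goldwasser, O. Grossman, S. Mohanty, and D. Woodruff. Pseudo-deterministic streaming. *ITCS*, 2020.

[8] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.

[9] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Simple & optimal quantile sketch: combining Greenwald-Khanna with Khanna-Greenwald. *PODS*, 2024.

[10] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. *FOCS*, 2024.

[11] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

[12] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[14] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016. arXiv:1603.05346.

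[15] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[16] G. Luo, L. Wang, K. Yi, and G. Cormode. Quantiles over data streams: experimental comparisons, new analyses, and further improvements. *VLDB Journal*, 25, 2016.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

[18] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 1980.

[19] M. Naor and V. Teague. Anti-persistence: history independent data structures. *STOC*, 2001.
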